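# Exact Rate Conditions for the Conditional Monte Carlo Estimator of Quantile Sensitivities at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Hong, and Hu (2009) introduced a conditional Monte Carlo estimator of quantile sensitivities and gave sufficient conditions for it to converge at rate $n^{-1/2}$ with $n$ independent runs. Later work gave sufficient conditions for asymptotic normality. We give conditions that are necessary and sufficient. Suppose that the ratio formula behind the estimator holds on an interval of quantile levels. At almost every such level, the rate $n^{-1/2}$ holds if and only if one explicit variance is finite and the sensitivity is approximately differentiable in the level, and the rate then implies asymptotic normality. At each level satisfying two integrability conditions, which hold automatically at almost every level, a single criterion decides the rate $n^{-1/2}$ and every slower rate. Under third-moment, smoothness, and nondegeneracy conditions that involve only expectations, we prove a Berry–Esseen bound of the optimal order $n^{-1/2}$. The sample functions need not be continuous or bounded. In a credit risk model with Beta$(a,a)$ losses, at levels with noninteger quantile and nonzero sensitivity, the error has exact order $n^{-a}$, $(\log n/n)^{1/2}$, or $n^{-1/2}$ according as $a<1/2$, $a=1/2$, or $a>1/2$.

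*Key words:* quantiles; value at risk; conditional Monte Carlo; gradient estimation; rate of convergence; Berry–Esseen bound

## 1. Introduction

Optimizing a value at risk (VaR) or a service level by simulation calls for the derivative of a quantile with respect to a model parameter. The batched estimator of Hong (2009) and the kernel estimator of Liu and Hong (2009) converge more slowly than a sample mean. Fu et al. (2009) removed this loss by conditioning. Their estimator is a ratio of two sample-average functions, both evaluated at the sample quantile of the same $n$ runs. Their main result, Theorem 3, bounds its error by $O_p(n^{-1/2})$. It assumes square-integrable bounds on the sample functions and bounded first and second derivatives of ten auxiliary functions. The authors point out that the latter conditions are hard to check, and they do not verify them for their credit risk example.

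Peng et al. (2017) proved strong consistency and a central limit theorem for this estimator. Glynn et al. (2020) gave a general central limit theorem for estimated functions at estimated points, and Glynn et al. (2021) treated sensitivities of distortion risk measures. These analyses provide sufficient conditions, and they reach the sample quantile by controlling the estimated functions uniformly near the true quantile. Such control can fail in ordinary models. With U-shaped beta losses, or gamma service times of shape less than one, the estimated density has poles ever closer to the quantile as $n$ grows. Lafaye de Micheaux and Ouimet (2018) allow a pole in a related law of large numbers. We know of no necessary and sufficient rate condition, and no Berry–Esseen bound, for the estimator of Fu et al. (2009).

We prove the following for that estimator, without modifying it. Throughout, the runs are independent and identically distributed (i.i.d.), and the underlying ratio formula holds on an interval of levels.

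(a) At each level satisfying two integrability conditions, a truncated-moment criterion is necessary and sufficient for the rate $n^{-1/2}$, and likewise for any slower rate (Theorem 2). Theorem 3 of Fu et al. (2009) is a special case.

(b) At almost every level, with no further assumption, the estimator is consistent. It has rate $n^{-1/2}$ exactly when a variance is finite and the sensitivity has an approximate derivative in the level, and it is then asymptotically normal (Theorem 3).

(c) Under third-moment, smoothness, and nondegeneracy conditions on expectations, the normal approximation has error $O(n^{-1/2})$ (Theorem 4).

Our starting point is the classical conditional independence of a sample given one order statistic (David and Nagaraja 2003), which is familiar from the theory of trimmed means (see Helmers 1984). Fu et al. (2009), following Hong and Liu (2009), used a related device to separate one or two runs from the sample quantile. In §2 we derive a necessary and sufficient weak law at the sample quantile. Section 3 states the main results, and §4 verifies their conditions for portfolio credit risk.

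## 2. Conditional Form of the Estimation Error

Fix the parameter $\theta$. A simulation run produces an output $L$ with distribution function $F$, together with real-valued random functions $Y(t)$ and $Z(t)$ that estimate $\partial_\theta F(t)$ and $\partial_tF(t)$. These functions are jointly measurable in $t$ and the run. Let $q_u=\inf\{t:F(t)\ge u\}$, and let $q'_u$ be its derivative in $\theta$. Our standing assumption is the ratio formula supplied by Theorem 1 of Fu et al. (2009).

**Assumption 1.** There is an open interval $J\subset(0,1)$ such that, for each $u\in J$, $F$ is continuous at $q_u$, the variables $Y(q_u)$ and $Z(q_u)$ are integrable, $f(q_u):=\mathrm E[Z(q_u)]>0$, and
$$\rho(u):=q'_u=-\mathrm E[Y(q_u)]/f(q_u).$$

Fix $\alpha\in J$ and take $n$ i.i.d. runs. A subscript $i$ refers to run $i$, and a bar denotes the average over all runs. Let $k=\lceil n\alpha\rceil$, and let $\hat q_\alpha$ be the $k$th smallest output. The estimator and its error are
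$$\hat q'_\alpha=-\bar Y(\hat q_\alpha)/\bar Z(\hat q_\alpha),\qquad e_n=\hat q'_\alpha-q'_\alpha,$$
with $\hat q'_\alpha=0$ if the denominator vanishes.

Attach to each run a uniform variable $V$ with $L=q_V$, randomizing at any atoms of $F$. For $u\in J$, the events $\{V\le u\}$ and $\{L\le q_u\}$ agree almost surely. Let $U$ be the $k$th smallest $V_i$, and let $I$ be the index of that run, so that $\hat q_\alpha=q_U$. Bahadur's representation (Serfling 1980, §2.5) gives
$$\sqrt n\,(U-\alpha)=n^{-1/2}\sum_{i=1}^n(\alpha-1\{L_i\le q_\alpha\})+o_p(1).\tag{1}$$

For $u\in J$ define
$$B_u=\frac{Z(q_u)}{f(q_u)},\qquad A_u=-\frac{Y(q_u)+q'_uZ(q_u)}{f(q_u)},\qquad W_u=-\frac{Y(q_u)+q'_\alpha Z(q_u)}{f(q_u)}.$$
Set these variables and $\rho$ to zero outside $J$. On $J$, their means are $1$, $0$, and $\rho(u)-\rho(\alpha)$, and $W_\alpha=A_\alpha$. When $U\in J$ and $\bar B_U\ne0$,
$$e_n=\frac{\bar W_U}{\bar B_U}=\rho(U)-\rho(\alpha)+\frac{\bar A_U}{\bar B_U}.\tag{2}$$

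Condition on run $I$, with $U=u$, and on the labels of the $k-1$ runs below it. The conditioning event restricts each remaining run separately. These runs are therefore independent: $k-1$ have the law of a run given $V\le u$, and $n-k$ have the law of a run given $V>u$. Write $\Pr^*$ and $\mathrm E^*$ for this conditional law. For an integrable function $X$ of a run,
$$\mathrm E^*\sum_{i\ne I}X_i=n\,\mathrm E[\omega X],\qquad \omega=\frac{k-1}{nu}1\{V\le u\}+\frac{n-k}{n(1-u)}1\{V>u\}.\tag{3}$$
For $u$ near $\alpha$,
$$|\omega-1|\le C(|u-\alpha|+1/n).\tag{4}$$
Here and below, $C$ denotes a constant that does not depend on $n$ or $u$.

For a jointly measurable family $X_u$ of integrable functions of a run, and $b>0$, put
$$\mu_X(u)=\mathrm E|X_u|,\qquad \Lambda_X(u,b)=\mathrm E\min\{X_u^2/b^2,1\}+b^{-1}\big|\mathrm E[X_u;|X_u|\le b]\big|.$$
These are deterministic functions, and $U$ is substituted after the expectations are taken. If $\mathrm E X_u=0$, the truncated mean equals $-\mathrm E[X_u;|X_u|>b]$, so
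$$\Lambda_X(u,b)\le2\,\mathrm E\min\{X_u^2/b^2,\ |X_u|/b\}.\tag{5}$$

**Theorem 1.** *Suppose that $b_n>0$ and $\sqrt n\,\mu_X(U)/b_n\xrightarrow{P}0$. Then*
$$b_n^{-1}\sum_{i\ne I}X_{i,U}\xrightarrow{P}0\quad\text{if and only if}\quad n\Lambda_X(U,b_n)\xrightarrow{P}0.$$

**Proof.** Let $\xi_i=X_{i,u}/b_n$ and $g_n(u)=\mathrm E^*\min\{|\sum_{i\ne I}\xi_i|,1\}$. The first convergence is equivalent to $g_n(U)\xrightarrow{P}0$. Let
$$d_n(u)=|u-\alpha|+(1+\sqrt n|u-\alpha|)\sqrt n\,\mu_X(u)/b_n.$$
By (1), $d_n(U)\xrightarrow{P}0$. Functions of $U$ tend to zero in probability exactly when they tend to zero uniformly on some sets $E_n$ with $\Pr\{U\in E_n\}\to1$. It thus suffices to show that $g_n(u_n)\to0$ if and only if $n\Lambda_X(u_n,b_n)\to0$, for each deterministic sequence with $d_n(u_n)\to0$.

Along such a sequence,
$$\sum_{i\ne I}(\mathrm E^*|\xi_i|)^2\le Cn\mu_X(u_n)^2/b_n^2\to0.\tag{6}$$
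In particular, the independent variables $\xi_i$ are uniformly negligible. By the degenerate convergence criterion (Kallenberg 2002, Chap. 5), their sum tends to zero in probability if and only if
$$\sum\Pr{}^*\{|\xi_i|>\epsilon\}\to0\ \text{ for all }\epsilon>0,\qquad \sum\mathrm{Var}^*(\xi_i1\{|\xi_i|\le1\})\to0,\qquad \sum\mathrm E^*[\xi_i;|\xi_i|\le1]\to0.$$
By (6), the first two conditions together are equivalent to $\sum\mathrm E^*\min\{\xi_i^2,1\}\to0$. By (3) and (4), this is equivalent to $n\,\mathrm E\min\{X_{u_n}^2/b_n^2,1\}\to0$. The same two equations show that the third sum differs from $(n/b_n)\mathrm E[X_{u_n};|X_{u_n}|\le b_n]$ by at most $Cd_n(u_n)$. □

**Remark 1.** Nothing here or in §3 depends on how $Y$ and $Z$ were constructed. The results also cover generalized likelihood ratio estimators (Peng et al. 2018) that satisfy Assumption 1.

As an illustration, let $L$ be the system time of a fixed customer, other than the first, in a first-come, first-served $M/G/1$ queue with arrival rate $\lambda$. Let the service density $g$ be gamma with shape in $(1/2,1)$. Conditioning on the waiting time $T$ gives $Z(t)=g(t-T)$, so $\bar Z$ has a pole at every observed waiting time. On $(0,\infty)$, $T$ has a positive density bounded by $\lambda$. Hence $\bar Z$ does not converge uniformly on any interval there. However, $\mathrm E[Z(t)^2]\le g(t)^2+\lambda\int g^2$. Theorem 1 and (5), with $b_n=M_n\sqrt n$ and arbitrary $M_n\to\infty$, give $\sum_{i\ne I}[Z_i(\hat q_\alpha)-f(\hat q_\alpha)]=O_p(\sqrt n)$.

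## 3. Convergence of the Conditional Monte Carlo Estimator

Let $u_\delta$ be uniform on $(\alpha-\delta,\alpha+\delta)$. A function $g(u)$ *tends to $c$ in measure* at $\alpha$ if $g(u_\delta)\xrightarrow{P}c$ as $\delta\downarrow0$. It is *bounded in measure* if $g(u_\delta)=O_p(1)$ as $\delta\downarrow0$. A set has *density one* at $\alpha$ if its indicator tends to one in measure. The function $\rho$ has *approximate derivative* $d\in\mathbb R$ at $\alpha$ if
$$Q(u)=\frac{\rho(u)-\rho(\alpha)}{u-\alpha}$$
tends to $d$ in measure. Ordinary limits, local bounds, and derivatives are special cases.

Run $I$ is evaluated at its own output. To account for it, let $\Delta=(|Y(L)|+|Z(L)|)/f(L)$ when $V\in J$, and $\Delta=0$ otherwise. We call the level $\alpha$ *regular* if the following two conditions hold.

- **(R1)** For some Borel set $\mathcal D\subset J$ of density one at $\alpha$, the variables $Y(q_u)/f(q_u)$ and $Z(q_u)/f(q_u)$, $u\in\mathcal D$, are uniformly integrable.
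- **(R2)** For each $\epsilon>0$, $\Pr\{\Delta>\epsilon/\delta\mid |V-\alpha|<\delta\}\to0$ as $\delta\downarrow0$.

By Markov's inequality, (R2) holds if $\mathrm E[\Delta;|V-\alpha|<\delta]<\infty$ for some $\delta>0$. It also holds if $\mathrm E[\Delta^r\mid V=u]$ is bounded near $\alpha$ for some $r>0$.

Besides rates, we study the expansion
$$\sqrt n\,e_n=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1),\qquad \psi=A_\alpha+d\,(\alpha-1\{L\le q_\alpha\}),\tag{7}$$
where $d$ is a constant. If $\mathrm EA_\alpha^2<\infty$, it implies $\sqrt n\,e_n\Rightarrow N(0,\sigma^2)$ with $\sigma^2=\mathrm E\psi^2\ge0$. Proofs for this section are in the appendix.

**Theorem 2.** *Under Assumption 1, let $\alpha$ be regular.*

*(a) For every positive sequence $r_n$ with $\sqrt n\,r_n\to\infty$,*
$$e_n=o_p(r_n)\quad\text{if and only if}\quad n\Lambda_W(U,nr_n)\xrightarrow{P}0.$$
*Consequently, $e_n=O_p(n^{-1/2})$ if and only if $n\Lambda_W(U,M_n\sqrt n)\xrightarrow{P}0$ for every $M_n\to\infty$.*

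*(b) Suppose that $\mathrm EA_\alpha^2<\infty$ and $\mathrm E|W_u-W_\alpha|\to0$ in measure. Let $R_u=W_u-W_\alpha-d(u-\alpha)$. Then (7) holds if and only if $n\Lambda_R(U,\sqrt n)\xrightarrow{P}0$.*

The variable $U$ has the Beta$(k,n-k+1)$ law in every model. The criteria therefore depend on the model only through truncated moments of a single run at fixed levels. They have the following simpler consequences.

**Corollary 1.** *Under Assumption 1, let $\alpha$ be regular.*

*(a) $e_n\xrightarrow{P}0$ if and only if $\rho(u)\to\rho(\alpha)$ in measure.*

*(b) If $\mathrm EA_u^2$ is bounded in measure, then $e_n=O_p(n^{-1/2})$ if and only if $Q$ is bounded in measure.*

*(c) If $\mathrm EA_\alpha^2<\infty$ and $\mathrm E(A_u-A_\alpha)^2\to0$ in measure, then (7) holds if and only if $\rho$ has approximate derivative $d$ at $\alpha$.*

*(d) If $\mathrm EA_\alpha^2=\infty$ and $\mathrm E|W_u-W_\alpha|\to0$ in measure, then $e_n$ is not $O_p(n^{-1/2})$.*

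**Remark 2.** In the setting of Theorem 3 of Fu et al. (2009), $|Y(t)|\le K_1$ and $|Z(t)|\le K_2$ for all $t$, with $\mathrm EK_j^2<\infty$, and $f$ is positive and differentiable at $q_\alpha$. Thus $\alpha$ is regular and $\mathrm EA_u^2$ is locally bounded. Two of their auxiliary functions sum to $\mathrm E[Y(t)]$, so $\rho$ is differentiable at $\alpha$. Their theorem follows from part (b). No second derivative is used, and six of the ten auxiliary functions play no role.

At almost every level, all of the side conditions can be removed.

**Theorem 3.** *Under Assumption 1 alone, Lebesgue-almost every $\alpha\in J$ is regular, satisfies $e_n\xrightarrow{P}0$, and has the property that the following are equivalent:*

*(i) $e_n=O_p(n^{-1/2})$;*

*(ii) $\mathrm E[(Y(q_\alpha)+q'_\alpha Z(q_\alpha))^2]<\infty$, and $u\mapsto q'_u$ has an approximate derivative at $\alpha$;*

*(iii) $\sqrt n\,e_n$ converges in distribution to a centered, possibly degenerate, normal law.*

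*In this case (7) holds with $d$ equal to the approximate derivative.*

We next bound the error of the normal approximation at a given level. Let
$$v(u)=\mathrm EA_u^2,\qquad c(u)=\mathrm E[A_u;L\le q_u],\qquad s^2=v(\alpha)-\frac{c(\alpha)^2}{\alpha(1-\alpha)}.$$
By the Cauchy–Schwarz inequality, $s^2>0$ unless $A_\alpha$ is a constant multiple of $\alpha-1\{L\le q_\alpha\}$.

**Theorem 4.** *Under Assumption 1, let $0<\gamma\le1$. Suppose that*

*(i) $\mathrm E|A_u|^{2+\gamma}$, $\mathrm E|B_u|^{2+\gamma}$, and $\mathrm E[\Delta\mid V=u]$ are bounded near $\alpha$;*

*(ii) $|Q(u)-d|+|v(u)-v(\alpha)|+|c(u)-c(\alpha)|=O(|u-\alpha|^\gamma)$ as $u\to\alpha$, for some $d$;*

*(iii) $s^2>0$.*

*Then $\sigma^2=\mathrm E\psi^2>0$ and, with $\Phi$ the standard normal distribution function,*
$$\sup_x\big|\Pr\{\sqrt n\,e_n\le x\}-\Phi(x/\sigma)\big|=O(n^{-\gamma/2}).\tag{8}$$

**Remark 3.** The order $n^{-1/2}$ obtained for $\gamma=1$ cannot be improved. Let $L=N+\theta\xi$ at $\theta=0$, where $N$ is standard normal and $\xi$ is an independent symmetric sign. Conditioning on $\xi$ gives $Z=\Phi'$ and $Y=-\xi\Phi'$. The hypotheses hold, and the estimator is $\bar\xi$, whose law has atoms of order $n^{-1/2}$.

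## 4. Sensitivity Analysis for Portfolio Credit Risk

### 4.1. Model and Estimators

We use the model of Bassamboo et al. (2008) with the factor distributions of Fu et al. (2009, §4.3). There are $m\ge2$ obligors, and
$$L=\sum_{i=1}^ml_iD_i,\qquad D_i=1\{\beta N+\sqrt{1-\beta^2}\,\eta_i<x_i\Gamma\},$$
where $0<\beta<1$ and $x_i<0$. The inputs are independent. The common factor $N$ is standard normal, $\eta_i$ is $N(\theta_i,1)$, and the common shock $\Gamma$ is exponential with rate $\theta_0$. The losses $l_i$ are Beta$(a,a)$, $a>0$, with distribution function $H$ and density $h$, taken to be zero outside $(0,1)$. The numerical example of Fu et al. (2009) has $m=2$ and $a=1$.

Let $p_i=\Pr\{D_i=1\mid N,\Gamma\}$ and $L_{>i}=\sum_{j>i}l_jD_j$. Splitting according to the first defaulting obligor gives $F(t)=\mathrm E[G(t)]$ for $t>0$, where
$$G(t)=\sum_{i=1}^mp_i\prod_{j<i}(1-p_j)\,H(t-L_{>i})+\prod_{j=1}^m(1-p_j).$$
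Fu et al. (2009) use
$$Z(t)=\sum_{i=1}^mp_i\prod_{j<i}(1-p_j)\,h(t-L_{>i}).$$
For the obligor parameter $\theta_1$ they use $Y(t)=\partial_{\theta_1}G(t)$, where $\theta_1$ enters only through $p_1$. For the shock parameter they use $Y(t)=\partial_{\theta_0}\Pr\{L\le t\mid N,\eta_1,\dots,\eta_m,l_1,\dots,l_m\}$.

### 4.2. Exact Rates

Say that $e_n$ has *exact order* $r_n$ if it is $O_p(r_n)$ but not $o_p(r_n)$.

**Theorem 5.** *For either parameter, suppose that $q_\alpha$ is not an integer and $q'_\alpha\ne0$.*

*(a) If $a<1/2$, then $e_n$ has exact order $n^{-a}$.*

*(b) If $a=1/2$, then $e_n$ has exact order $(\log n/n)^{1/2}$.*

*(c) If $a>1/2$, then $\sqrt n\,e_n$ has a nondegenerate normal limit, and (8) holds for every $\gamma\in(0,1]$ with $(2+\gamma)(1-a)<1$. In particular, the normal approximation has error $O(n^{-1/2})$ when $a>2/3$.*

The proof is in the appendix. When $a<1$, each run places a pole of $Z$ within $n^{-1/2}$ of $q_\alpha$ with probability at least of order $n^{-1/2}$. With probability tending to one, $\bar Z$ is then unbounded on that interval. For $1/2<a<1$, the estimator is therefore asymptotically normal although the bound $K_2$ of Fu et al. (2009) does not exist, and uniform convergence and stochastic equicontinuity of the density estimator both fail.

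## 5. Concluding Remarks

At almost every level where the ratio formula holds, two properties decide whether the conditional Monte Carlo estimator converges at rate $n^{-1/2}$: finiteness of one variance, and approximate differentiability of the sensitivity in the level. Regularity of the sample functions is not needed. The variance condition matters when choosing conditioning variables, because the credit example shows that conditioning can give a rate slower than any prescribed power of $n$. Our results concern i.i.d. runs, a fixed level, and convergence in probability or distribution. Dependent output, importance sampling, and levels tending to one are not covered.

## Appendix

### A.1. Proof of Theorem 2 and Corollary 1

We use repeatedly that $X_n=O_p(1)$ if and only if $X_n/M_n\xrightarrow{P}0$ for every $M_n\to\infty$.

**Lemma 1.** *A Borel function $g$ tends to zero in measure at $\alpha$ if and only if $g(U)\xrightarrow{P}0$. It is bounded in measure if and only if $g(U)=O_p(1)$.*

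**Proof.** Let $\chi_n$ be the beta density of $U$. By Stirling's formula, for large $n$, $\chi_n\le C\sqrt n$ everywhere and $\chi_n\ge\sqrt n/C$ on $|u-\alpha|<n^{-1/2}$. Hence, for each Borel set $E$ and $M>0$,
$$C^{-1}\Pr\{u_{1/\sqrt n}\in E\}\le\Pr\{U\in E\}\le CM\Pr\{u_{M/\sqrt n}\in E\}+\Pr\{\sqrt n|U-\alpha|\ge M\}.$$
Apply this to the sets $\{|g|>x\}$. By (1), the last term is small uniformly in $n$ when $M$ is large, which gives both forward implications. The lower bound gives the converses along $\delta=n^{-1/2}$. They extend to all $\delta\downarrow0$ because consecutive values of $n^{-1/2}$ have bounded ratios. □

**Lemma 2.** *At a regular level, $A_{I,U}$, $B_{I,U}$, and $W_{I,U}$ are $o_p(\sqrt n)$. Moreover, $\mu_A(U)$ and $\mu_W(U)$ are $O_p(1)$, $\bar A_U\xrightarrow{P}0$, and $\bar B_U\xrightarrow{P}1$.*

**Proof.** By Lemma 1, $\Pr\{U\in\mathcal D\}\to1$. On $\mathcal D$, (R1) makes $\rho$ bounded and $A_u,B_u,W_u$ uniformly integrable. This bounds $\mu_A(U)$ and $\mu_W(U)$.

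The law of run $I$ has density $\chi_n(V)$ with respect to the law of a single run. With $\delta=M/\sqrt n$,
$$\Pr\{\Delta_I>\epsilon\sqrt n\}\le CM\Pr\{\Delta>\epsilon M/\delta\mid|V-\alpha|<\delta\}+\Pr\{\sqrt n|U-\alpha|\ge M\}.$$
Let $n\to\infty$ and then $M\to\infty$. By (R2), $\Delta_I=o_p(\sqrt n)$. The three terms from run $I$ are at most $C\Delta_I$ in absolute value when $U\in\mathcal D$.

Finally, take $X_u=A_u$ or $X_u=B_u-1$, and $b_n=n$. By (5), $n\Lambda_X(u,n)\le2\mathrm E\min\{X_u^2/n,|X_u|\}$, which tends to zero uniformly on $\mathcal D$ by uniform integrability. Theorem 1 completes the proof. □

**Proof of Theorem 2.** By (2) and Lemma 2, $e_n=o_p(r_n)$ is equivalent to $\sum_{i\ne I}W_{i,U}=o_p(nr_n)$. Theorem 1 applies with $b_n=nr_n$, because $\mu_W(U)/(\sqrt n\,r_n)\xrightarrow{P}0$. This proves (a).

For (b), finite variance gives $\max_i|W_{i,\alpha}|=o_p(\sqrt n)$. By Lemma 2 and (1),
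$$\sqrt n\,\bar W_U=n^{-1/2}\sum_{i=1}^n\psi_i+n^{-1/2}\sum_{i\ne I}R_{i,U}+o_p(1).$$
The first term is $O_p(1)$, and $\bar B_U\xrightarrow{P}1$. Thus (7) holds exactly when the second term is $o_p(1)$. Lemma 1 gives $\mu_R(U)\xrightarrow{P}0$, so Theorem 1 applies with $b_n=\sqrt n$. □

**Proof of Corollary 1.** Part (a) follows from (2) and the two lemmas.

For (b), inequality (5) gives $n\Lambda_A(U,M_n\sqrt n)\le2v(U)/M_n^2\xrightarrow{P}0$ for every $M_n\to\infty$. Theorem 1 and Lemma 2 yield $\bar A_U=O_p(n^{-1/2})$, so
$$\sqrt n\,e_n=\sqrt n(U-\alpha)Q(U)+O_p(1).$$
By (1), both $\sqrt n(U-\alpha)$ and its reciprocal are $O_p(1)$. Now apply Lemma 1 to $Q$.

For (c), apply Theorem 1 and (5) to $X_u=A_u-A_\alpha$ with $b_n=\sqrt n$. Using $\max_i|A_{i,\alpha}|=o_p(\sqrt n)$, Lemma 2, (1), and (2), we obtain
$$\sqrt n\,e_n=n^{-1/2}\sum_{i=1}^n\psi_i+\sqrt n(U-\alpha)(Q(U)-d)+o_p(1).$$
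Hence (7) is equivalent to $Q(U)\xrightarrow{P}d$, and Lemma 1 applies.

For (d), let $g_n(u)=\mathrm E\min\{W_u^2,n\}$. For $M_n\ge1$, we have $n\Lambda_W(u,M_n\sqrt n)\ge g_n(u)/M_n^2$. By Theorem 2(a), the rate $n^{-1/2}$ would force $g_n(U)=O_p(1)$. But for each fixed $K$ and $n\ge K$,
$$g_n(U)\ge g_K(U)\xrightarrow{P}\mathrm E\min\{A_\alpha^2,K\},$$
because $\min\{x^2,K\}$ is Lipschitz in $x$. The limit is unbounded in $K$, a contradiction. □

### A.2. Proof of Theorem 3

The next lemma adapts the standard argument for the approximate Stepanov theorem (Federer 1969, §3.1.8).

**Lemma 3.** *At almost every $\alpha\in J$ at which $Q$ is bounded in measure, $\rho$ has an approximate derivative.*

**Proof.** Let $E_j$ consist of those $\alpha\in J$ such that, for all $\delta\le1/j$, the set
$$\{u:|u-\alpha|<\delta,\ |\rho(u)-\rho(\alpha)|>j\delta\}$$
has Lebesgue measure at most $\delta/4$. Each level in question belongs to some $E_j$.

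Take $\alpha,\alpha'\in E_j$ at distance $\delta\le1/j$. Their two exceptional sets cannot cover the interval between them, so $|\rho(\alpha)-\rho(\alpha')|\le2j\delta$. On each piece of $E_j$ of diameter at most $1/j$, $\rho$ therefore agrees with a Lipschitz function $g$ on $\mathbb R$. Almost every point of the Borel set $\{\rho=g\}$ is both a density point of that set and a differentiability point of $g$. At such a point, $g'$ is the approximate derivative of $\rho$. Countably many pieces cover $\bigcup_jE_j$. □

Consider the following maps on $J$:

- $u\mapsto Y(q_u)/f(q_u)$ and $u\mapsto B_u$, with values in $L^1$;
- $u\mapsto A_u1\{v(u)<\infty\}$, with values in $L^2$;
- $u\mapsto1\{v(u)<\infty\}$, with values in $\mathbb R$.

A jointly measurable function depends on only a countably generated $\sigma$-field of the run. These maps therefore have separable ranges, and they are Borel by Fubini's theorem. By Lusin's theorem and the Lebesgue density theorem, almost every $\alpha$ belongs to, and is a density point of, a compact set $\mathcal D\subset J$ on which all the maps are continuous.

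Fix such an $\alpha$. Compact subsets of $L^1$ are uniformly integrable, so (R1) holds. Continuity on $\mathcal D$ also gives $\rho(u)\to\rho(\alpha)$ and $\mathrm E|W_u-W_\alpha|\to0$ in measure. If $v(\alpha)<\infty$, it gives $\mathrm E(A_u-A_\alpha)^2\to0$ in measure.

For integers $M$, let $\pi_M(u)=\Pr\{\Delta>M\mid V=u\}$. Since $\Delta$ is finite, almost every $\alpha$ is a Lebesgue point of every $\pi_M$ and satisfies $\pi_M(\alpha)\to0$. At such a point, the upper limit in (R2) is at most $\pi_M(\alpha)$ for every $M$, so (R2) holds.

Now take $\alpha$ outside the null sets above and that of Lemma 3. It is regular, and Corollary 1(a) gives consistency. If (i) holds, then $v(\alpha)<\infty$ by Corollary 1(d). Thus $v$ is bounded in measure, and so is $Q$ by Corollary 1(b). Lemma 3 gives (ii). By Corollary 1(c), (ii) implies (7) and (iii). Finally, (iii) implies (i). □

### A.3. Proof of Theorem 4

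We use two published bounds.

- For independent centered $\xi_i$ with total variance one, the Kolmogorov distance of their sum from $\Phi$ is at most $C\sum\mathrm E|\xi_i|^{2+\gamma}$ (Petrov 1995, Chap. 5).
- The Kolmogorov distance of $\sqrt n(U-\alpha)$ from $N(0,\tau^2)$, where $\tau^2=\alpha(1-\alpha)$, is $O(n^{-1/2})$ (Serfling 1980, §2.3.3).

Let $J_0\subset J$ be a compact neighborhood of $\alpha$ on which the assumed bounds hold. Condition as in §2, with $U=u$, and put
$$w=\sqrt n(u-\alpha),\qquad \kappa=c(\alpha)/\tau^2,\qquad \epsilon=(1+|w|)^2n^{-\gamma/2}+\Delta_I1\{u\in J_0\}n^{-1/2}.$$

**Proposition 1.** *For all $x$, with $\zeta=(x-(d-\kappa)w)/s$,*
$$|\Pr{}^*\{\sqrt n\,e_n\le x\}-\Phi(\zeta)|\le C\epsilon,$$
*where $C$ does not depend on $x$, $n$, or the conditioning values.*

**Proof.** We may assume $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. Then $|u-\alpha|\le\epsilon_0$, so $u\in J_0$. We may also assume $|\zeta|\le\epsilon^{-1/2}$. The remaining $x$ follow by monotonicity, because $\Phi(-\epsilon^{-1/2})\le\epsilon$.

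Let $\epsilon_1=(1+|\zeta|)\epsilon\le2\sqrt{\epsilon_0}$. By hypothesis (ii),
$$z:=x-\sqrt n(\rho(u)-\rho(\alpha))=s\zeta-\kappa w+O(\epsilon).$$
Therefore $\lambda:=z/\sqrt n$ satisfies $(1+|w|)|\lambda|\le C\epsilon_1$.

For any centered function $X$ of a run with $\mathrm EX^2\le C$, write $c_X=\mathrm E[X;V\le u]$ and $S_X=n^{-1/2}\sum_{i\ne I}X_i$. The means of $X$ under the two conditional laws are $c_X/u$ and $-c_X/(1-u)$. With (3) and (4), this gives
$$\mathrm E^*S_X=c_X\frac{k-1-(n-1)u}{\sqrt n\,u(1-u)}=c_X\frac{-w+O(n^{-1/2})}{u(1-u)},\qquad \mathrm{Var}^*S_X=\mathrm EX^2-\frac{c_X^2}{u(1-u)}+O(\epsilon).\tag{9}$$

First take $X=B_u-1$. Then $\mathrm E^*S_X^2\le C(1+|w|)^2$ and $|X_I|/n\le1/2$. By Markov's inequality,
$$\Pr{}^*\{\bar B_u\le0\}\le\Pr{}^*\{|S_X|\ge\sqrt n/2\}\le C\epsilon.$$

Next take $X=A_u-\lambda(B_u-1)$. By (2), on $\{\bar B_u>0\}$,
$$\sqrt n\,e_n\le x\quad\Longleftrightarrow\quad S_X\le z-X_I/\sqrt n.$$
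Here $X_I$ is fixed by the conditioning, and $|X_I|/\sqrt n\le C(1+\Delta_I)/\sqrt n\le C\epsilon$. By (i) and (ii), $c_X-c(\alpha)$ and $\mathrm EX^2-v(\alpha)$ are $O(|u-\alpha|^\gamma+|\lambda|)$. So (9) yields
$$\mathrm E^*S_X=-\kappa w+O(\epsilon_1),\qquad \mathrm{Var}^*S_X=s^2+O(\epsilon_1)\ge s^2/2,$$
provided $\epsilon_0$ is small enough. The centered summands of $S_X$ have absolute moments of order $2+\gamma$ totaling $O(n^{-\gamma/2})$. The first published bound now gives
$$\Pr{}^*\{\sqrt n\,e_n\le x\}=\Phi(\zeta')+O(\epsilon),\qquad \zeta'=\frac{s\zeta+O(\epsilon_1)}{s+O(\epsilon_1)}.$$
Thus $|\zeta'-\zeta|\le C(1+|\zeta|)^2\epsilon\le C'$. By the mean value theorem,
$$|\Phi(\zeta')-\Phi(\zeta)|\le C\epsilon\,(1+|\zeta|)^2\sup_{|y-\zeta|\le C'}\Phi'(y)\le C\epsilon.\qquad\square$$

We now remove the conditioning. The moments of the beta law give $\mathrm Ew^2=O(1)$. Also
$$\mathrm E[\Delta_I;U\in J_0]=\int_{J_0}\mathrm E[\Delta\mid V=u]\,\chi_n(u)\,du=O(1).$$
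Hence, uniformly in $x$,
$$\Pr\{\sqrt n\,e_n\le x\}=\mathrm E\,\Phi\Big(\frac{x-(d-\kappa)\sqrt n(U-\alpha)}{s}\Big)+O(n^{-\gamma/2}).$$
The integrand is monotone in $U$ with values in $[0,1]$. By integration by parts and the second published bound, replacing $\sqrt n(U-\alpha)$ with an $N(0,\tau^2)$ variable changes the expectation by $O(n^{-1/2})$. The result is the centered normal distribution function with variance
$$s^2+(d-\kappa)^2\tau^2=v(\alpha)-2d\,c(\alpha)+d^2\tau^2=\mathrm E\psi^2.\qquad\square$$

### A.4. Proof of Theorem 5

For $S\subset\{1,\dots,m\}$, write $\ell_S=\sum_{i\in S}l_i$. Let $h^{*j}$ be the $j$-fold convolution of $h$, with $h^{*0}$ the unit mass at zero. Note that $q_\alpha\in(0,m)$, and that $h\in L^p$ if and only if $p(1-a)<1$. Fix such a $p>1$.

*Smoothness of moments.* Let $\mathcal S$ be the class of locally integrable functions that are infinitely differentiable off the integers. If $g\in\mathcal S$, then $g*h\in\mathcal S$. To see this near a noninteger $t$, split $h$ into a smooth compactly supported part and a part supported close to $\{0,1\}$. Convolution with the first part is smooth. Convolution with the second involves $g$ only near $t$ and $t-1$, where $g$ is smooth.

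Each of $Y(t)$, $Z(t)$, and $1\{L\le t\}$ is a finite sum of terms $\xi\phi(t-\ell_S)$. Here $\xi$ is bounded, independent of the losses, and free of $t$, and $\phi\in\{1,1_{[0,\infty)},H,h\}$. The function $h$ occurs only in $Z$, so $Y$ is bounded. The means of all three functions lie in $\mathcal S$. So does $\mathrm E[h(t-\ell_S)^p]$, and therefore $\mathrm E[Z(t)^p]$ is bounded near $q_\alpha$.

If $a>1/2$, the means of all pairwise products also lie in $\mathcal S$. Indeed,
$$\mathrm E[\phi_1(t-\ell_S)\phi_2(t-\ell_T)]=\Big(\big[(\phi_1*h^{*|S\setminus T|})(\phi_2*h^{*|T\setminus S|})\big]*h^{*|S\cap T|}\Big)(t),$$
and the two factors in brackets are locally square-integrable members of $\mathcal S$.

*Assumption 1.* We have
$$F(t;\theta)=\sum_S\Pr{}_\theta\{\text{the default set is }S\}\Pr\{\ell_S\le t\}.$$
This is continuously differentiable near $(q_\alpha,\theta)$, and the term $S=\{1,\dots,m\}$ shows that $\partial_tF>0$ there. Bounded convergence gives $\mathrm E[Y(t)]=\partial_\theta F(t)$. By Tonelli's theorem, $\mathrm E[Z(t)]$ is a density of $F$ on $(0,\infty)$, and by continuity it equals $\partial_tF(t)$ near $q_\alpha$. The implicit function theorem gives Assumption 1 on an interval around $\alpha$. On this interval, $q_u$ and $\rho(u)$ are smooth in $u$. So are $v(u)$ and $c(u)$ when $a>1/2$.

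*Regularity.* The bound on $\mathrm E[Z(t)^p]$ gives (R1). When the default set is $S$, we have $L=\ell_S$, and $Z(L)$ is at most a sum of $m$ terms $h(\ell_T)$ with $T\subset S$. Terms with $T$ empty vanish. For the others, the measure $\mathrm E[h(\ell_T)^{p-1};\ell_S\in dt]$ has density
$$(h^{p-1}h^{*|T|})*h^{*|S\setminus T|}.$$
Since $h^{*|T|}\in L^p$, Hölder's inequality makes the first factor integrable, so this density lies in $\mathcal S$. Dividing by $f$ shows that $\mathrm E[\Delta^{p-1}\mid V=u]$ is bounded near $\alpha$. Thus (R2) holds.

*Part (c).* An admissible $\gamma$ exists because $a>1/2$. With $p=2+\gamma$, the preceding steps give hypotheses (i) and (ii) of Theorem 4.

Suppose that (iii) fails, so that $A_\alpha=c_0(\alpha-1\{L\le q_\alpha\})$ almost surely. By Fubini's theorem, for almost all values of the other inputs, this identity holds for almost every value of $N$. As $N\to+\infty$, both $Y(q_\alpha)$ and $Z(q_\alpha)$ tend to zero, which forces $c_0=0$. As $N\to-\infty$, $Y(q_\alpha)\to0$ and $Z(q_\alpha)\to h(q_\alpha-l_2-\dots-l_m)$. The last limit is positive with positive probability. Since $q'_\alpha\ne0$, this contradicts $A_\alpha=0$. Theorem 4 therefore applies.

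*Parts (a) and (b).* Let $\nu=1/(1-a)\in(1,2]$. For large $x$, the set $\{h>x\}$ consists of two intervals adjacent to $0$ and $1$, each with length of order $x^{-\nu}$. For nonempty $S$, the density of $\ell_S$ is bounded near $q_\alpha$ and $q_\alpha-1$. Also $h$ is bounded near $q_\alpha$. Hence $\Pr\{Z(t)>x\}\le Cx^{-\nu}$, uniformly for $t$ near $q_\alpha$.

For the reverse bound, the event $\{p_1\ge1/2,\ D_2=\dots=D_m=1\}$ has positive probability and is independent of the losses. On it, $Z(t)\ge h(t-l_2-\dots-l_m)/2$. One of $q_\alpha$ and $q_\alpha-1$ is a noninteger point of $(0,m-1)$, near which $h^{*(m-1)}$ is bounded away from zero. Hence $\Pr\{Z(t)>x\}\ge C^{-1}x^{-\nu}$ for large $x$, uniformly for $t$ near $q_\alpha$.

Because $Y$ is bounded and $q'_\alpha\ne0$, the same two tail bounds hold for $|W_u|$, uniformly for $u$ near $\alpha$. Let $\varphi(b)=b^{-\nu}$ if $\nu<2$, and $\varphi(b)=b^{-2}\log b$ if $\nu=2$. Integrating the tail bounds and using $|\mathrm EW_u|\le C|u-\alpha|$ gives, for large $b$,
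$$C^{-1}\varphi(b)\le\Lambda_W(u,b)\le C\varphi(b)+C|u-\alpha|/b.$$
If $\sqrt n\,r_n\to\infty$, then $|U-\alpha|/r_n\xrightarrow{P}0$. By Theorem 2(a), $e_n=o_p(r_n)$ if and only if $n\varphi(nr_n)\to0$. This is equivalent to $r_n/r_n^*\to\infty$, where $r_n^*=n^{-a}$ for $a<1/2$ and $r_n^*=(\log n/n)^{1/2}$ for $a=1/2$. Taking $r_n=M_nr_n^*$ with arbitrary $M_n\to\infty$, and then $r_n=r_n^*$, shows that $e_n$ has exact order $r_n^*$. □
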